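# A short proof of p-robust contraction for a-posteriori-steered multigrid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the multigrid solver of Miraçi, Papež, and Vohralík [*SIAM J. Sci. Comput.*, 43 (2021), pp. S117–S145] for diffusion problems discretized by conforming simplicial finite elements of degree $p\ge1$. On shape-regular hierarchies that are quasi-uniform with bounded refinement strength, or generated by bisection, their main theorem gives $p$-robust contraction of the solver and $p$-robust efficiency of its error estimator. We prove this theorem without citing any stable decomposition. A one-line formula splits a piecewise polynomial into vertex-patch functions of the same degree, and its stability follows from the Legendre differential equation. One telescoping sum then bounds the efficiency constant by $C\sqrt{J+1}$, where $J$ is the number of levels. For quasi-uniform meshes under $H^2$-regularity, a few more lines remove the dependence on $J$ when the diffusion tensor is a constant multiple of the identity. This last claim was stated for every bounded, symmetric, uniformly positive definite tensor, but the published argument does not cover variable tensors. We prove that case by a separate, longer argument.

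**Key words.** multigrid method, $p$-robustness, stable decomposition, Euler's identity, a posteriori error estimate, line search

**AMS subject classifications.** 65N55, 65N30, 65F10, 65N15

## 1. Introduction

Multigrid methods with vertex-patch smoothers are natural solvers for high-order finite elements, since their convergence can be *robust in the polynomial degree* $p$. Miraçi, Papež, and Vohralík [12] analyzed a V-cycle with a single block-Jacobi postsmoothing step and a *line search* on each level. The computable levelwise decreases of the error form an a posteriori estimator. Their main result, [12, Theorems 6.5 and 6.6], says that this estimator is $p$-robustly efficient or, equivalently, that the solver is a $p$-robust contraction.

The proof in [12] imports two substantial results. One is the $p$-robust one-mesh decomposition of Schöberl et al. [15], which treats vertices, edges, and faces in turn by polynomial extension operators. The other is the multilevel decomposition on graded meshes of Xu, Chen, and Nochetto [17]. In this work, we need neither. The first is replaced by the *explicit formula*

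$$
v=\sum_{\mathbf a}\mathcal L_{\mathbf a}v,\qquad \mathcal L_{\mathbf a}v:=\psi_{\mathbf a}\Big(v+\frac1p(\mathbf a-x)\cdot\nabla v\Big),\tag{1.1}
$$

where $\psi_{\mathbf a}$ is the hat function of the vertex $\mathbf a$. The derivative term cancels the leading part of $v$, so the degree remains $p$. Its factor $1/p$ compensates the factor $p$ in Bernstein's inequality. The second result is replaced by a *summation by parts*, which handles quasi-uniform and bisection meshes together and improves the factor $J$ of [12] to $\sqrt{J+1}$. Beyond elementary calculus, the resulting proof uses only a lowest-order quasi-interpolant and, in the $H^2$-regular case, the Aubin–Nitsche argument. It covers every case to which the argument of [12] applies.

One case of the theorem needs more. The $J$-independent bound of [12] is stated for an arbitrary bounded diffusion tensor $\mathcal K$, with $H^2$-regularity assumed for the Laplacian only. Its proof drops $\mathcal K$ from an orthogonality relation, and an intermediate estimate is false for variable $\mathcal K$; see Remark 5.3. We prove the statement as it stands by showing that, on quasi-uniform hierarchies with bounded refinement strength, $J$-independence requires no elliptic regularity. This part is not short, and nothing else depends on it.

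Concerning earlier work, Pavarino [13] localized polynomials on tensor-product elements by multiplying with a hat function and interpolating back to degree $p$. On simplices, the bubble transform of Falk and Winther [6] is an alternative to [15], recently extended to variable degrees by Li and Zheng [11]. It is a recursion over subsimplices, controlled by Hardy inequalities. The algebra behind (1.1) is classical: it is Euler's identity, and the bracket is the first polar form of $v$; cf. Ramshaw [14]. We are not aware of its earlier use for $p$-robust stability.

Innerberger et al. [10] obtain $J$-independence on bisection meshes for piecewise Lipschitz coefficients and a modified solver, with capped step-sizes and lowest-order intermediate levels. Faustmann et al. [7] give a concise abstract version of that analysis. Both rely on [15], on a multilevel stable decomposition, and on a strengthened Cauchy–Schwarz inequality. Our summation by parts adapts the regularity-free theory of Bramble et al. [5] to line search, and our $H^2$ argument is in the tradition of Braess and Hackbusch [4]. For variable coefficients, we borrow from quantitative homogenization the monotone dual energy of Armstrong and Smart [2], together with multiscale Poincaré estimates and Gaussian weights as in Armstrong, Kuusi, and Mourrat [1].

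Sections 2 and 3 fix the setting and the solver, and section 4 states the results. The short proof is in section 5. Section 6 treats the remaining case of variable coefficients, and section 7 concludes.

## 2. Setting

### 2.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded polytopal Lipschitz domain, let $f\in L^2(\Omega)$, and let $\mathcal K\in[L^\infty(\Omega)]^{d\times d}$ be symmetric and uniformly positive definite. Scaling $\mathcal K$ and $f$ by the same constant does not change the solver. We thus assume $I\le\mathcal K\le\Lambda I$, where $\Lambda$ is the ratio of the extreme eigenvalues of $\mathcal K$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2(\Omega)$ product and norm, $\|\cdot\|_D$ for the $L^2(D)$ norm, and

$$
\langle v,w\rangle:=(\mathcal K\nabla v,\nabla w),\qquad |||v|||^2:=\langle v,v\rangle .
$$

### 2.2. Meshes and spaces

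Let $\mathcal T_0,\dots,\mathcal T_J$, $J\ge1$, be nested matching simplicial meshes of $\Omega$, and let $1=p_0\le p_1\le\dots\le p_J=p$. Put $h_K:=\operatorname{diam}K$ and $h_j:=\max_{K\in\mathcal T_j}h_K$, and let $\mathfrak h_j$ be the function equal to $h_K$ on each $K\in\mathcal T_j$. For $\mathbf a$ in the vertex set $\mathcal V_j$ of $\mathcal T_j$, let $\omega_j^{\mathbf a}$ be the open patch of elements containing $\mathbf a$. The global and local spaces are

$$
V_j:=\mathbb P_{p_j}(\mathcal T_j)\cap H^1_0(\Omega),\qquad V_j^{\mathbf a}:=\mathbb P_{p_j}(\mathcal T_j)\cap H^1_0(\omega_j^{\mathbf a}).
$$

The discrete solution $u_J\in V_J$ satisfies $\langle u_J,v\rangle=(f,v)$ for all $v\in V_J$.

## 3. Multilevel solver and a posteriori estimator

We recall the method of [12], omitting the iteration index on levelwise quantities.

**Definition 3.1** (solver step and estimator). *Let $u_J^i\in V_J$ be given.*

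1. *Find $\rho_0\in V_0$ with $\langle\rho_0,v\rangle=(f,v)-\langle u_J^i,v\rangle$ for all $v\in V_0$. Set $\lambda_0:=1$ and $u_{J,0}:=u_J^i+\rho_0$.*
2. *For $j=1,\dots,J$, find $\rho_{j,\mathbf a}\in V_j^{\mathbf a}$, $\mathbf a\in\mathcal V_j$, with*
$$
\langle\rho_{j,\mathbf a},v\rangle=(f,v)-\langle u_{J,j-1},v\rangle\qquad\forall v\in V_j^{\mathbf a},
$$
*and set, with $\lambda_j:=1$ if $\rho_j=0$,*
$$
\rho_j:=\sum_{\mathbf a\in\mathcal V_j}\rho_{j,\mathbf a},\qquad\lambda_j:=\frac{(f,\rho_j)-\langle u_{J,j-1},\rho_j\rangle}{|||\rho_j|||^2},\qquad u_{J,j}:=u_{J,j-1}+\lambda_j\rho_j .
$$
3. *Return $u_J^{i+1}:=u_{J,J}$ and $\eta_{\rm alg}:=\big(\sum_{j=0}^J|||\lambda_j\rho_j|||^2\big)^{1/2}$.*

We abbreviate

$$
e=e_{-1}:=u_J-u_J^i,\qquad e_j:=u_J-u_{J,j},\qquad s_j:=\lambda_j\rho_j,\qquad\eta_j:=|||s_j||| .
$$

Then $e_{j-1}=e_j+s_j$, and the choice of $\lambda_j$ means that $\langle e_j,s_j\rangle=0$. Pythagoras' theorem gives

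$$
|||e_{j-1}|||^2=|||e_j|||^2+\eta_j^2,\qquad\text{so that}\qquad|||e|||^2=|||e_J|||^2+\eta_{\rm alg}^2.\tag{3.1}
$$

## 4. Main results

### 4.1. Mesh and regularity assumptions

The following correspond to [12, Assumptions 6.1–6.4].

**Assumption 4.1** (shape regularity). Every element $K$ of every mesh contains a ball of diameter $h_K/\kappa_{\mathcal T}$.

**Assumption 4.2** (refinement strength and quasi-uniformity). With constants $C_{\rm ref},C_{\rm qu}\in(0,1]$, we have $\mathfrak h_j\ge C_{\rm ref}\,\mathfrak h_{j-1}$ for $1\le j\le J$ and $\mathfrak h_j\ge C_{\rm qu}h_j$ for $0\le j\le J$.

**Assumption 4.3** (bisection). Each $\mathcal T_j$ arises from $\mathcal T_{j-1}$ by bisecting the elements that share one edge.

The coarse and local quasi-uniformity that [12] also requires in this setting will not be needed.

**Assumption 4.4** ($H^2$-regularity). Assumption 4.2 holds, and every $\xi\in H_0^1(\Omega)$ with $\Delta\xi\in L^2(\Omega)$ lies in $H^2(\Omega)$.

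Assumption 4.4 forces $\Omega$ to be convex. Otherwise $\Omega$ has a corner ($d=2$) or an edge ($d=3$) with interior angle $\omega>\pi$, and a cut-off of $r^{\pi/\omega}\sin(\pi\theta/\omega)$ violates the assumption. On convex domains, $|\xi|_{H^2(\Omega)}\le\|\Delta\xi\|$ for $\xi\in H^2(\Omega)\cap H_0^1(\Omega)$; see Grisvard [9, Chapter 3].

### 4.2. Main results

**Theorem 4.5** ($p$-robust reliability and efficiency). *Let Assumption 4.1 and one of Assumptions 4.2, 4.3, and 4.4 hold. For every $u_J^i\in V_J$,*

$$
\beta\,|||u_J-u_J^i|||\le\eta_{\rm alg}\le|||u_J-u_J^i|||,\tag{4.1}
$$

*where $0<\beta<1$ is given by*

- (i) $\beta^{-1}=C(d,\kappa_{\mathcal T},\Lambda,C_{\rm ref})\sqrt{J+1}$ *under Assumption 4.2;*
- (ii) $\beta^{-1}=C(d,\kappa_{\mathcal T},\Lambda)\sqrt{J+1}$ *under Assumption 4.3;*
- (iii) $\beta^{-1}=C(d,\kappa_{\mathcal T},\Lambda,C_{\rm ref},C_{\rm qu})$ *under Assumption 4.4.*

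**Theorem 4.6** ($p$-robust contraction). *Under the same assumptions, with $\alpha:=\sqrt{1-\beta^2}$,*

$$
|||u_J-u_J^{i+1}|||\le\alpha\,|||u_J-u_J^i||| .\tag{4.2}
$$

By (3.1), the upper bound in (4.1) always holds, and the lower bound is equivalent to (4.2). It therefore suffices to bound $|||e|||$ by $\eta_{\rm alg}$. In cases (i) and (ii), both $\beta^{-1}$ and $(1-\alpha)^{-1}\le2\beta^{-2}$ grow at most linearly in $J$. The two theorems thus contain [12, Theorems 6.5 and 6.6].

### 4.3. An additional result

Define the exterior density of $\Omega$ by

$$
c_\Omega:=\inf_{x\notin\Omega,\ r>0}\frac{|B(x,r)\setminus\Omega|}{|B(x,r)|}.
$$

It is positive for bounded Lipschitz domains, and at least $1/2$ for convex ones. Case (iii) for general $\mathcal K$ is therefore a consequence of the next theorem.

**Theorem 4.7** ($J$-robustness without regularity). *Under Assumptions 4.1 and 4.2, (4.1) and (4.2) hold with $\beta$ depending only on $d$, $\kappa_{\mathcal T}$, $\Lambda$, $C_{\rm ref}$, $C_{\rm qu}$, and a lower bound for $c_\Omega$.*

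Below, $\lesssim$ hides a constant that depends only on the parameters listed for the case being proved.

## 5. Proof of Theorem 4.5

### 5.1. An explicit patch decomposition

All the dependence on the polynomial degree is contained in one lemma.

**Lemma 5.1** (degree-preserving localization). *Let $\mathcal T$ be a mesh satisfying Assumption 4.1, let $p\ge1$, and let $v\in\mathbb P_p(\mathcal T)\cap H^1(\Omega)$. The functions $\mathcal L_{\mathbf a}v$ of (1.1) lie in $\mathbb P_p(\mathcal T)\cap H^1(\Omega)$ and sum to $v$. If $v\in H^1_0(\Omega)$ or $\mathbf a\notin\partial\Omega$, then $\mathcal L_{\mathbf a}v\in H^1_0(\omega^{\mathbf a})$. On each $K\in\mathcal T$,*

$$
\|\mathcal L_{\mathbf a}v\|_K\le\|v\|_K+h_K\|\nabla v\|_K,\qquad
\|\nabla\mathcal L_{\mathbf a}v\|_K\le\frac{\kappa_{\mathcal T}}{h_K}\|v\|_K+\Big(\kappa_{\mathcal T}+1+\frac d2\Big)\|\nabla v\|_K.\tag{5.1}
$$

*Proof.* Put $z:=v+p^{-1}(\mathbf a-x)\cdot\nabla v$. The operator $x\cdot\nabla$ multiplies homogeneous polynomials of degree $p$ by $p$. Hence $z$ has degree at most $p-1$ on each element, and $\psi_{\mathbf a}z$ has degree at most $p$.

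On a face containing $\mathbf a$, the vector $\mathbf a-x$ is tangential, so the trace of $z$ depends only on the trace of $v$. On every other face, $\psi_{\mathbf a}=0$. This proves continuity and the claim on boundary values. The functions sum to $v$ because $\sum_{\mathbf a}\psi_{\mathbf a}=1$ and $\sum_{\mathbf a}\psi_{\mathbf a}(x)\,\mathbf a=x$.

Let $K$ have the vertex $\mathbf a$. Clearly $\|z\|_K\le\|v\|_K+h_K\|\nabla v\|_K$, which gives the first bound. Next, $|\nabla\psi_{\mathbf a}|\le\kappa_{\mathcal T}/h_K$ and

$$
\partial_k\mathcal L_{\mathbf a}v=z\,\partial_k\psi_{\mathbf a}+\Big(1-\frac1p\Big)\psi_{\mathbf a}\partial_kv+\frac1p\,\psi_{\mathbf a}(\mathbf a-x)\cdot\nabla\partial_kv .
$$

On $K$ we have $\mathbf a-x=\sum_{\mathbf b}\psi_{\mathbf b}(\mathbf a-\mathbf b)$, where $\mathbf b$ runs over the $d$ other vertices. The second bound thus follows from

$$
\|\psi_{\mathbf a}\psi_{\mathbf b}(\mathbf a-\mathbf b)\cdot\nabla w\|_K\le\frac p2\|w\|_K\qquad\forall w\in\mathbb P_{p-1}(K).\tag{5.2}
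$$

To prove (5.2), slice $K$ into segments parallel to $\mathbf a-\mathbf b$. On each of them, $\psi_{\mathbf a}+\psi_{\mathbf b}$ is a constant $L\le1$, and $(\mathbf a-\mathbf b)\cdot\nabla$ is the derivative with respect to $s:=\psi_{\mathbf a}\in[0,L]$. The Legendre polynomials on $(0,L)$ are orthogonal eigenfunctions of $w\mapsto-(s(L-s)w')'$, with eigenvalues $n(n+1)$. Consequently,

$$
\int_0^L s^2(L-s)^2|w'|^2\,ds\le\frac14\int_0^Ls(L-s)|w'|^2\,ds\le\frac{p(p-1)}4\int_0^L|w|^2\,ds .
$$

Integration over the segments gives (5.2). ∎

### 5.2. Properties of one smoothing step

**Lemma 5.2** (levelwise residual bound). *Let Assumption 4.1 hold, let $1\le j\le J$, and put $\sigma_j^2:=\sum_{\mathbf a\in\mathcal V_j}|||\rho_{j,\mathbf a}|||^2$. Then $\eta_j^2=\lambda_j\sigma_j^2$, $\lambda_j\ge1/(d+1)$, and*

$$
|\langle e_{j-1},w\rangle|\lesssim\sigma_j\big(|||w|||+\|\mathfrak h_j^{-1}w\|\big)\lesssim\eta_j\big(|||w|||+\|\mathfrak h_j^{-1}w\|\big)\qquad\forall w\in V_j.\tag{5.3}
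$$

*Proof.* By definition, $\langle\rho_{j,\mathbf a},v\rangle=\langle e_{j-1},v\rangle$ for $v\in V_j^{\mathbf a}$. Hence $\sigma_j^2=\langle e_{j-1},\rho_j\rangle=\lambda_j|||\rho_j|||^2$. Each element lies in $d+1$ patches, so $|||\rho_j|||^2\le(d+1)\sigma_j^2$. This gives the first two claims. Lemma 5.1 with degree $p_j$ yields

$$
|\langle e_{j-1},w\rangle|=\Big|\sum_{\mathbf a}\langle\rho_{j,\mathbf a},\mathcal L_{\mathbf a}w\rangle\Big|\le\sigma_j\Big(\sum_{\mathbf a}|||\mathcal L_{\mathbf a}w|||^2\Big)^{1/2},
$$

and (5.1) implies (5.3). ∎

### 5.3. Proof under minimal regularity

*Proof of Theorem 4.5(i) and (ii).* In both cases,

$$
\mathfrak h_j\gtrsim\mathfrak h_{j-1}.\tag{5.4}
$$

Under Assumption 4.2, this is a hypothesis. Under Assumption 4.3, a child element contains the image of its parent under the homothety of ratio $1/2$ centered at an endpoint of the bisected edge, so (5.4) holds with the constant $1/2$.

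We use the piecewise affine quasi-interpolant $\Pi_j:H_0^1(\Omega)\to\mathbb P_1(\mathcal T_j)\cap H_0^1(\Omega)$ of Scott and Zhang [16], or nodal interpolation if $d=1$. It satisfies

$$
\|\nabla\Pi_jv\|+\|\mathfrak h_j^{-1}(v-\Pi_jv)\|\le C(d,\kappa_{\mathcal T})\|\nabla v\|.\tag{5.5}
$$

Set $v_{-1}:=0$, $v_j:=\Pi_je$ for $0\le j<J$, and $v_J:=e$. Since $e_{j-1}=e_j+s_j$,

$$
\langle e_{j-1},e-v_{j-1}\rangle-\langle e_j,e-v_j\rangle=\langle e_{j-1},v_j-v_{j-1}\rangle+\langle s_j,e-v_j\rangle .
$$

For $j=0$, the right-hand side equals $\langle s_0,e\rangle\le\eta_0|||e|||$. For $j\ge1$, we have $v_j-v_{j-1}\in V_j$, and (5.4) and (5.5) give

$$
|||v_j-v_{j-1}|||+\|\mathfrak h_j^{-1}(v_j-v_{j-1})\|+|||e-v_j|||\lesssim|||e||| .
$$

By (5.3), the right-hand side is then $\lesssim\eta_j|||e|||$. The left-hand sides telescope to $|||e|||^2$. Therefore

$$
|||e|||\lesssim\sum_{j=0}^J\eta_j\le\sqrt{J+1}\;\eta_{\rm alg}.\qquad∎
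$$

### 5.4. Proof under $H^2$-regularity

*Proof of Theorem 4.5(iii) when $\mathcal K$ is a constant multiple of the identity.* By our normalization, $\mathcal K=I$. Let $P_j$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $V_j$, and put $z_j:=(P_j-P_{j-1})e$. Then $|||e|||^2=\eta_0^2+\sum_{j=1}^J|||z_j|||^2$.

Let $\xi\in H^1_0(\Omega)$ solve $-\Delta\xi=z_j$, and let $\xi_{j-1}$ be its piecewise affine nodal interpolant on $\mathcal T_{j-1}$. Since $z_j$ is orthogonal to $V_{j-1}$,

$$
\|z_j\|^2=\langle\xi-\xi_{j-1},z_j\rangle\lesssim h_{j-1}\|z_j\|\,|||z_j|||,\qquad\text{whence}\qquad\|\mathfrak h_j^{-1}z_j\|\lesssim|||z_j||| .
$$

As $e-e_{j-1}\in V_{j-1}$, (5.3) gives $|||z_j|||^2=\langle e,z_j\rangle=\langle e_{j-1},z_j\rangle\lesssim\eta_j|||z_j|||$. Thus $|||z_j|||\lesssim\eta_j$, and $|||e|||\lesssim\eta_{\rm alg}$. ∎

**Remark 5.3** (variable coefficients). In [12], the relations (10.12) and (10.18) are deduced from (10.3) with $\mathcal K$ omitted. The resulting estimate (10.13), which reads $\|z_j\|\lesssim h_j\|\nabla z_j\|$ in our notation, can fail.

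Take $\Omega=(0,1)$, $p=1$, and uniform meshes $\mathcal T_j$ with $2^{j+1}$ elements. Let $\mathcal K$ alternate between $1$ and $3$ on the elements of $\mathcal T_J$ in $(0,\frac12)$, and let $\mathcal K=2$ on $(\frac12,1)$. Define $e\in V_J$ by $e'=1/\mathcal K-7/12$. The mean of $\mathcal Ke'$ is $-1/6$ on every element of $\mathcal T_{J-1}$, so $z_J=e$. However, $|e'|\le1$, and $e(x)=(1-x)/12$ on $(\frac12,1)$ for every $J$. A different argument is thus needed for general $\mathcal K$.

## 6. Proof of Theorem 4.7

Throughout this section, Assumptions 4.1 and 4.2 hold. We replace the quasi-interpolants of section 5.3 by approximations adapted to $\mathcal K$, whose contributions are square-summable over the scales.

### 6.1. Reduction to two lemmas

Put $|||w|||_t^2:=|||w|||^2+t^{-2}\|w\|^2$ and $C_1:=\sqrt{d+1}/C_{\rm ref}$. A *chain* consists of lengths $t_m>0$ and spaces $W_m=V_{j(m)}$, $0\le m\le M$, with $M\ge2$, such that

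$$
t_0\ge\operatorname{diam}\Omega,\qquad2\le t_{m-1}^2/t_m^2\le8,\qquad j(0)\le\dots\le j(M)=J,\qquad h_{j(m)}\le C_1t_m .
$$

For a sequence $z=(z_0,\dots,z_M)$ in $H_0^1(\Omega)$, define the seminorm $N$ by

$$
N(z)^2:=\sum_{m=0}^M\Big(t_m^{-2}\|z_m-z_M\|^2+R_m(z_m)^2\Big),\qquad R_m(z_m):=\sup_{w\in W_m,\ |||w|||_{t_m}\le1}\langle z_m,w\rangle .
$$

**Lemma 6.1** (a sequence built from the solver). *There are a chain and a sequence $\hat e$ with $\hat e_0=e_0$, $\hat e_M=e_J$, $\hat e_m-\hat e_{m-1}\in W_m$, and $N(\hat e)\lesssim\eta_{\rm alg}$.*

**Lemma 6.2** (approximations adapted to the coefficient). *For every chain and every $v\in V_J$, there is a sequence $w$ with $w_m\in W_m$, $w_0=0$, $w_M=v$, and $N(w)\lesssim|||v|||$.*

*Proof of Theorem 4.7.* Let $z$ be any sequence with $z_m-z_{m-1}\in W_m$. Young's inequality gives

$$
\begin{aligned}
|||z_m|||^2-|||z_{m-1}|||^2&=2\langle z_m,z_m-z_{m-1}\rangle-|||z_m-z_{m-1}|||^2\\
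&\le R_m(z_m)^2+t_m^{-2}\|z_m-z_{m-1}\|^2 .
\end{aligned}
$$

Summing, we find $|||z_M|||^2-|||z_0|||^2\le18N(z)^2$. We apply this to $z:=\hat e+\theta w$, where $\theta>0$ and $w$ is given by Lemma 6.2 for $v=e_J$:

$$
(1+\theta)^2|||e_J|||^2-|||e_0|||^2\le C\big(\eta_{\rm alg}^2+\theta^2|||e_J|||^2\big).
$$

By (3.1), $|||e_0|||^2\le|||e_J|||^2+\eta_{\rm alg}^2$. The choice $\theta:=1/C$ then gives $|||e_J|||^2\le C(C+1)\eta_{\rm alg}^2$, and (3.1) concludes the proof. ∎

### 6.2. Proof of Lemma 6.1

No upper bound on $\lambda_j$ is available, and the mesh sizes need not decrease geometrically. We handle both issues by assigning the duration $\lambda_jh_j^2$ to level $j$. Set

$$
\tau_J:=h_J^2,\qquad\tau_{j-1}:=\tau_j+\lambda_jh_j^2,\qquad I_j:=(\tau_j,\tau_{j-1}]\quad(1\le j\le J),\qquad I_0:=(\tau_0,\infty).
$$

For $j<J$, we have $\tau_j\ge\lambda_{j+1}h_{j+1}^2\ge h_j^2/C_1^2$. Thus $h_j\le C_1\sqrt\tau$ for all $j$ and all $\tau\in I_j$.

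For $j\ge1$ and $\tau>0$, let $s_j^\tau\in V_j$ solve

$$
\tau\langle s_j^\tau,w\rangle+(s_j^\tau,w)=(s_j,w)\qquad\forall w\in V_j .
$$

Expand $s_j$ in an $L^2$-orthonormal eigenbasis of $\langle\cdot,\cdot\rangle$ on $V_j$, with coefficients $c_k$ and eigenvalues $\nu_k$. Then

$$
\int_0^\infty\tau^{-2}\|s_j-s_j^\tau\|^2\,d\tau=\sum_kc_k^2\int_0^\infty\frac{\nu_k^2\,d\tau}{(1+\tau\nu_k)^2}=\sum_kc_k^2\nu_k=\eta_j^2.\tag{6.1}
$$

For $\tau\in I_j$, $j\ge1$, define

$$
E(\tau):=e_{j-1}-s_j^\tau,\qquad F_1(\tau):=\sigma_j/h_j,\qquad F_2(\tau):=\tau^{-1}\|s_j-s_j^\tau\| .
$$

Set $E:=e_0$ on $I_0$, and $F_1:=F_2:=0$ outside $I_1\cup\dots\cup I_J$. We have $\int_{I_j}F_1^2=\eta_j^2$ by Lemma 5.2 and $\int_{I_j}F_2^2\le\eta_j^2$ by (6.1). Hardy's inequality, by which $\tau^{-1}\int_0^\tau F_1$ has at most twice the $L^2(0,\infty)$ norm of $F_1$, shows that

$$
F(\tau):=F_1(\tau)+F_2(\tau)+\frac1\tau\int_0^\tau F_1\qquad\text{satisfies}\qquad\int_0^\infty F^2\lesssim\eta_{\rm alg}^2 .
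$$

We claim that, for $\tau=t^2\in I_j$ and $w\in V_j$,

$$
t^{-1}\|E(\tau)-e_J\|\lesssim tF(\tau),\qquad|\langle E(\tau),w\rangle|\lesssim tF(\tau)\,|||w|||_t.\tag{6.2}
$$

Friedrichs' inequality on the patches gives $\|s_k\|\lesssim\lambda_kh_k\sigma_k=\int_{I_k}F_1$ for $k\ge1$. The first bound follows from $E(\tau)-e_J=(s_j-s_j^\tau)+\sum_{k>j}s_k$, where the bracket is absent if $j=0$. For $j\ge1$, the second follows from (5.3), from $h_j\le C_1t$, and from $|\langle s_j^\tau,w\rangle|\le F_2(\tau)\|w\|$. For $j=0$ it is trivial, because $e_0$ is orthogonal to $V_0$.

Choose $M\ge2$ with $\frac124^Mh_J^2\ge\max\{\tau_0,(\operatorname{diam}\Omega)^2\}$. For $m<M$, pick $t_m^2$ in the interval $\Delta_m:=4^{M-m}h_J^2\cdot(\frac12,1)$ such that $t_m^2F(t_m^2)^2\le2\int_{\Delta_m}F^2$. Define $j(m)$ by $t_m^2\in I_{j(m)}$, and put $\hat e_m:=E(t_m^2)$. Finally, set $t_M:=h_J$, $j(M):=J$, and $\hat e_M:=e_J$.

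This is a chain, $\hat e_0=e_0$, and $\hat e_m-e\in W_m$ for all $m$. The intervals $\Delta_m$ are disjoint, so (6.2) bounds the terms of $N(\hat e)^2$ with $m<M$ by a multiple of $\eta_{\rm alg}^2$ in total. Lastly, $R_M(e_J)\lesssim\eta_J$ by (5.3) and $e_J=e_{J-1}-s_J$. ∎

### 6.3. Proof of Lemma 6.2

We use three classical inequalities; for the last two, see Bogachev [3] and Gebelein [8].

- **Doob.** A square-integrable martingale satisfies $\mathsf E\max_{k\le M}|\xi_k|^2\le4\,\mathsf E|\xi_M|^2$.
- **Gaussian Poincaré.** If $\zeta$ is Gaussian with covariance $s^2I$, then $\operatorname{Var}g(\zeta)\le s^2\,\mathsf E|\nabla g(\zeta)|^2$.
- **Gebelein.** Let $(Z,Z')$ be jointly Gaussian, with independent coordinate pairs $(Z_k,Z_k')$ of correlation $\varrho\ge0$. Then square-integrable functions $g(Z)$ and $g'(Z')$ have correlation at most $\varrho$. In particular, $(1-\varrho^2)\operatorname{Var}g(Z)\le\mathsf E|g(Z)-g'(Z')|^2$.

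Extend $\mathcal K$ by $I$, and functions of $H_0^1(\Omega)$ by zero, to all of $\mathbb R^d$. For $m<M$, let $\phi_m$ be the centered Gaussian density with covariance $t_m^2I$, and let $U_m:=W_m\oplus\mathbb P_1(\mathbb R^d)$. These spaces are finite-dimensional and nested.

*Step 1: weighted local problems.* For $y,q\in\mathbb R^d$, define the field $S_m(y)q\in\nabla U_m$ by

$$
\int\phi_m(x-y)\big(\mathcal K\,S_m(y)q-q\big)\cdot G\,dx=0\qquad\forall G\in\nabla U_m,\tag{6.3}
$$

and the matrix $A_m(y)$ by $A_m(y)q:=\int\phi_m(x-y)\,S_m(y)q\,dx$. Omitting the arguments, (6.3) gives

$$
A_mq\cdot q'=\int\phi_m\,\mathcal KS_mq\cdot S_mq',\qquad A_mq\cdot q=\max_{G\in\nabla U_m}\int\phi_m\,(2q-\mathcal KG)\cdot G .
$$

Since $\nabla U_m$ contains the constant fields, $A_m$ is symmetric with $\Lambda^{-1}I\le A_m\le I$. Set $q_m(y):=A_m(y)^{-1}(\phi_m*\nabla v)(y)$, and define $u_{m,y}\in U_m$ by

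$$
\nabla u_{m,y}=S_m(y)q_m(y),\qquad\big(\phi_m*(u_{m,y}-v)\big)(y)=0 .
$$

Thus $u_{m,y}$ and $\nabla u_{m,y}$ have the same weighted means as $v$ and $\nabla v$.

*Step 2: comparison of consecutive scales.* Starting from $Y_0\in\mathbb R^d$, let $Y_m:=Y_{m-1}+\zeta_m$ and $X:=Y_M$. Here the $\zeta_m$ are independent centered Gaussians, with covariance $(t_{m-1}^2-t_m^2)I$ for $m<M$ and $t_{M-1}^2I$ for $m=M$. Let $\mathbb E_m$ be the conditional expectation given $Y_0,\dots,Y_m$. Let $\mathbb E$ be the expectation followed by Lebesgue integration over $Y_0$. For $m<M$, the conditional density of $X$ is $\phi_m(\cdot-Y_m)$, and

$$
\mathbb E\,\Phi(X,Y_m)=\iint\Phi(x,y)\,\phi_m(x-y)\,dx\,dy .
$$

In Steps 2 and 3, the symbols $S_m$, $A_m$, $q_m$, $u_m$ refer to $y=Y_m$. Fields are evaluated at $X$, and $|G|_{\mathcal K}^2:=\mathcal K(X)G\cdot G$. Put $G_m:=\nabla u_m(X)$ for $m<M$, $G_M:=\nabla v(X)$, and $\xi_m:=\mathbb E_mG_M$. For $m<M$, Step 1 gives

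$$
\xi_m=\mathbb E_mG_m=A_mq_m,\qquad\mathbb E|G_m|_{\mathcal K}^2=\mathbb E\,q_m\cdot\xi_m\le\Lambda\|\nabla v\|^2.\tag{6.4}
$$

Let $1\le m<M$, and let $q$ depend only on $Y_0,\dots,Y_{m-1}$. The field $S_{m-1}q$ is an admissible test field in (6.3), so $\mathbb E_{m-1}[\mathcal KS_mq\cdot S_{m-1}q]=A_{m-1}q\cdot q$. Hence

$$
\mathbb E_{m-1}|S_mq-S_{m-1}q|^2_{\mathcal K}=(\mathbb E_{m-1}A_m-A_{m-1})\,q\cdot q .
$$

In particular, the matrix $\mathbb E_{m-1}A_m-A_{m-1}$ is positive semidefinite, and so is bounded by its trace. Take $q=q_{m-1}$ and put $Z_m:=\max_{k\le m}|\xi_k|^2$. Then

$$
\begin{aligned}
D_m:=\mathbb E|(S_m-S_{m-1})q_{m-1}|_{\mathcal K}^2&=\mathbb E\,(A_m-A_{m-1})q_{m-1}\cdot q_{m-1}\\
&\le\Lambda^2\,\mathbb E\,Z_{m-1}\operatorname{tr}(A_m-A_{m-1})\\
&\le\Lambda^2\,\mathbb E\,(Z_m\operatorname{tr}A_m-Z_{m-1}\operatorname{tr}A_{m-1}).
\end{aligned}
$$

Telescoping and Doob's inequality yield $\sum_mD_m\le4d\Lambda^2\|\nabla v\|^2$. This is the usual proof of the martingale Carleson embedding. Next, since $\mathbb E_{m-1}\xi_m=\xi_{m-1}$,

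$$
\begin{aligned}
\mathbb E|S_m(q_m-q_{m-1})|_{\mathcal K}^2&=\mathbb E\,A_m(q_m-q_{m-1})\cdot(q_m-q_{m-1})\\
&=\mathbb E\,q_m\cdot\xi_m-\mathbb E\,q_{m-1}\cdot\xi_{m-1}+D_m ,
\end{aligned}
$$

which telescopes as well. We have $G_m-G_{m-1}=S_m(q_m-q_{m-1})+(S_m-S_{m-1})q_{m-1}$ for $m<M$, and (6.4) bounds $G_M-G_{M-1}$. Altogether,

$$
\sum_{m=1}^{M-1}\mathbb E|q_m-q_{m-1}|^2+\sum_{m=1}^M\mathbb E|G_m-G_{m-1}|^2\lesssim\|\nabla v\|^2.\tag{6.5}
$$

*Step 3: the local solutions nearly agree.* For $1\le m<M$, define

$$
\bar G_m(x):=\int\phi_m(x-y)\nabla u_{m,y}(x)\,dy,\qquad\bar q_m(x):=\int\phi_m(x-y)q_m(y)\,dy,
$$

$$
\delta_m^2:=\mathbb E\Big[|G_m-\bar G_m(X)|^2+|q_m-\bar q_m(X)|^2+t_m^{-2}|(u_m-v)(X)|^2\Big].
$$

We claim that

$$
\sum_{m=1}^{M-1}\delta_m^2\lesssim\|\nabla v\|^2.\tag{6.6}
$$

For fixed $X=x$, the pair $(Y_m,Y_{m-1})$ is Gaussian with correlation $t_m/t_{m-1}\le2^{-1/2}$. Moreover, $G_m$ and $q_m$ are then functions of $Y_m$ alone, with means $\bar G_m(x)$ and $\bar q_m(x)$. Gebelein's inequality bounds the first two terms of $\delta_m^2$ by twice the $m$th terms in (6.5).

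For the third term, $\mathbb E_m(u_m-v)(X)=0$, so $(u_m-v)(X)$ is the orthogonal sum of its martingale differences over $k>m$. The gradient of $\mathbb E_k(u_m-v)(X)$ with respect to $\zeta_k$ is $\mathbb E_k(G_m-G_M)=\mathbb E_k(G_m-G_k)$, by (6.4). The Gaussian Poincaré and Cauchy–Schwarz inequalities give

$$
t_m^{-2}\,\mathbb E|(u_m-v)(X)|^2\le\sum_{k>m}\frac{t_{k-1}^2}{t_m^2}\,\mathbb E|G_m-G_k|^2\le\sum_{k>m}2^{m+1-k}(k-m)\sum_{l=m+1}^k\mathbb E|G_l-G_{l-1}|^2 .
$$

Since $\sum_nn^22^{-n}<\infty$, summation over $m$ and (6.5) prove (6.6).

*Step 4: gluing.* Fix $1\le m<M$, and write $t:=t_m$ and $r:=C_1t$. Let $\chi_n$, $n\in r\mathbb Z^d$, be the tensor-product hat functions of this lattice, and let $Q_n$ be the cube of side $6r$ centered at $n$. In the cube of side $r$ centered at $n$, choose a point $y$ such that, with $u^n:=u_{m,y}$, the quantity

$$
\mu_n^2:=\|\nabla u^n-\bar G_m\|_{Q_n}^2+t^{-2}\|u^n-v\|_{Q_n}^2
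$$

does not exceed its average over all such $y$. For these $y$ and $x\in Q_n$, we have $\phi_m(x-y)\gtrsim r^{-d}$. Therefore $\sum_n\mu_n^2\lesssim\delta_m^2$.

Suppose that $\operatorname{supp}\chi_n\not\subset\Omega$. Then $|Q_n\setminus\Omega|\gtrsim|Q_n|$ by the definition of $c_\Omega$. Outside $\Omega$, the affine part $\ell$ of $u^n$ equals $u^n-v$. An affine function on a cube is controlled by its $L^2$ norm on any subset of comparable measure, since its sublevel sets lie in slabs. Hence

$$
\|\nabla\ell\|_{Q_n}+t^{-1}\|\ell\|_{Q_n}\lesssim t^{-1}\|\ell\|_{Q_n\setminus\Omega}\le\mu_n .
$$

For these $n$, we replace $u^n$ by $u^n-\ell\in W_m$. The bound $\sum_n\mu_n^2\lesssim\delta_m^2$ persists.

Using the operators (1.1) on the mesh $\mathcal T_{j(m)}$ with degree $p_{j(m)}$, set

$$
w_m:=\sum_{\mathbf a}\sum_n\chi_n(\mathbf a)\,\mathcal L_{\mathbf a}u^n .
$$

If $\mathbf a\in\partial\Omega$ and $\chi_n(\mathbf a)\ne0$, then $u^n\in W_m$. Thus $w_m\in W_m$ by Lemma 5.1.

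For an element $K$, let $\mathcal N_K$ be the set of $n$ such that $\chi_n$ is nonzero at some vertex of $K$. It has at most $2^d(d+1)$ members, and $K\subset Q_n$ for each of them because $h_K\le r$. Fix $n'\in\mathcal N_K$ and a vertex $\mathbf b$ of $K$, and put $z^n:=u^n-u^{n'}$. Since $\sum_n\chi_n=1$ and $\sum_{\mathbf a}\mathcal L_{\mathbf a}$ is the identity, on $K$ we have

$$
w_m-u^{n'}=\sum_{n\in\mathcal N_K}\Big[\chi_n(\mathbf b)z^n+\sum_{\mathbf a\in K}\big(\chi_n(\mathbf a)-\chi_n(\mathbf b)\big)\mathcal L_{\mathbf a}z^n\Big].
$$

Here $|\chi_n(\mathbf a)-\chi_n(\mathbf b)|\lesssim h_K/t\lesssim1$, so (5.1) gives

$$
\|\nabla(w_m-u^{n'})\|_K+t^{-1}\|w_m-u^{n'}\|_K\lesssim\sum_{n\in\mathcal N_K}\big(\|\nabla z^n\|_K+t^{-1}\|z^n\|_K\big).
$$

Inserting $\bar G_m$ and $v$ by the triangle inequality, squaring, and summing over $K$, we obtain

$$
\|\nabla w_m-\bar G_m\|^2+t^{-2}\|w_m-v\|^2\lesssim\sum_n\mu_n^2\lesssim\delta_m^2.\tag{6.7}
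$$

*Step 5: the residual.* Let $z\in W_m$. Taking $q=q_m(y)$ and $G=\nabla z$ in (6.3) and integrating over $y$ gives

$$
(\mathcal K\bar G_m,\nabla z)=(\bar q_m,\nabla z)=-(\operatorname{div}\bar q_m,z).
$$

Moreover,

$$
\operatorname{div}\bar q_m(x)=\int\nabla\phi_m(x-y)\cdot\big(q_m(y)-\bar q_m(x)\big)\,dy,\qquad\int\frac{|\nabla\phi_m|^2}{\phi_m}=\frac d{t_m^2}.
$$

By the Cauchy–Schwarz inequality, $\|\operatorname{div}\bar q_m\|\le\sqrt d\,\delta_m/t_m$. Together with (6.7), this shows $R_m(w_m)\lesssim\delta_m$.

Finally, set $w_0:=0$ and $w_M:=v$. These contribute at most $2|||v|||^2$ to $N(w)^2$, because $\|v\|\le t_0\|\nabla v\|$ and $R_M(v)\le|||v|||$. The remaining terms are bounded by (6.6). ∎

This completes the proof of Theorem 4.7, and with it those of Theorems 4.5 and 4.6 in all cases.

## 7. Conclusions

The $p$-robustness of the solver of [12] follows from formula (1.1) and a one-dimensional inequality for Legendre polynomials. With one telescoping sum, these give an efficiency constant of order $\sqrt{J+1}$ on the quasi-uniform and bisection hierarchies of section 4.1, with no multilevel stable decomposition. The $J$-independent bound under $H^2$-regularity is equally short for a constant scalar coefficient. For general bounded coefficients it takes the additional work of section 6, which also shows that regularity is unnecessary on the quasi-uniform hierarchies. We have not proved $J$-independence of this solver on graded meshes.
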